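# On Learning, Refutation, and the Linial–Nisan Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadhan (COLT 2017) showed that distribution-free learning is equivalent to refuting equations with worst-case left-hand sides and random right-hand sides. We study ordinary refutation, where the left-hand sides are random too but soundness is still required on every instance. For constant-depth circuits, we show that it costs about as much as learning by low-degree regression. The reason is that the learner's polynomial stays accurate on every distribution with the same low-order marginals.

Refining this argument, we prove the Linial–Nisan conjecture with its conjectured exponent: circuits of size $s$ and depth $d$ are $\epsilon$-fooled by $k$-wise independence for
$$k=(\log s)^{d-1}\cdot\log(1/\epsilon)\cdot O(\log\log s)^2 .$$
This is optimal up to the last factor, which we remove when $\epsilon\le 1/s$. The previous exponent was $3d+O(1)$. The proof extends to small-bias distributions. In particular, it gives a constant-error pseudorandom generator for DNF formulas with seed length $\log s\cdot O(\log\log s)^3$, where earlier generators needed more than $\log^2 s$.

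## 1. Introduction

Vadhan (2017) proved that a class $\mathcal P$ is PAC learnable exactly when one can refute systems of equations from the dual class $\mathcal P^*$ with arbitrary left-hand sides and random right-hand sides. He contrasted this task with *ordinary* refutation, such as that of random $k$-SAT, where the left-hand sides are random.

One would expect ordinary refutation to correspond to learning under the uniform distribution. The obstacle is soundness. A refuter must never refute a satisfiable system, however its left-hand sides were chosen, and a uniform-distribution learner promises nothing on such inputs. Kothari and Livni (2018) obtained a distribution-specific equivalence by requiring soundness only for honestly sampled left-hand sides. Worst-case soundness belongs instead to testable learning (Rubinfeld and Vasilyan, 2023).

For circuits of size $s$ and depth $d$ on $n$ variables, the known bounds for the two tasks are far apart. Learning to error $\epsilon$ takes time $n^{O(k)}$ with $k=O(\log s)^{d-1}\log(1/\epsilon)$ (Linial, Mansour, and Nisan, 1993; Tal, 2017). The standard refuter checks that the left-hand sides look $k$-wise independent (cf. Gollakota, Klivans, and Kothari, 2023), so it needs $k$-wise independence to fool the circuit.

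Linial and Nisan (1990) conjectured that $k=(\log s)^{d-1}$ suffices for constant error. For depth two, Bazzi (2009) obtained $O(\log^2 s)$, with a simpler proof by Razborov (2009). Braverman (2010) obtained $(\log s)^{O(d^2)}$ for every depth. Tal (2017) and Harsha and Srinivasan (2019) improved this to $(\log s)^{3d+O(1)}\log(1/\epsilon)$, the best bound we know of.

In this paper, we close the gap in the exponent. We first show, for *every* distribution, that accurate low-degree approximation of constant-depth formulas implies that they are fooled by matching low-order marginals (Theorem 5). For the uniform distribution, this gives a short proof of Braverman's theorem with $k=O((\log s)^{d-1}\log(s/\epsilon))$, which is optimal for polynomially small error.

That argument adds up one error term per leaf of the formula, and so loses a factor of $\log s$ at constant error. Our main result (Theorem 10) avoids this loss and achieves
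$$k=O\big((\log s)^{d-1}\cdot\log\log s\cdot\log((\log s)/\epsilon)\big).$$
At constant error we remain a factor of $O(\log\log s)^2$ short of the literal conjecture.

The result also improves the best pseudorandom generators we know of. At constant error, those have seed length $O((\log s)^d\log\log s)$, by De, Etesami, Trevisan, and Tulsiani (2010) for $d=2$ and Lyu (2022) in general. We obtain $O((\log s)^{d-1}(\log\log s)^3)$.

Our proofs study the commutator of a circuit with a degree cutoff. The decomposition by the first satisfied term comes from Bazzi and Razborov. Our telescoping resembles the prefix decomposition that Forbes and Kelley (2018) used for branching programs. The smooth cutoff is a classical construction (Hörmander, 1983, Section 1.3).

## 2. Learning vs. Ordinary Refutation

Let $\mathcal P=\{p_x:\{\pm1\}^n\to\{0,1\}\}$ be a class of predicates. An equation of the dual class $\mathcal P^*$ is a pair $(y,b)$, read as the constraint $p_x(y)=b$ on the unknown $x$. We use the strong form of refutation.

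**Definition 1** *An algorithm* $\epsilon$-refutes random $\mathcal P^*$ using $M$ equations *if, on input $(y_1,b_1),\dots,(y_M,b_M)$:*

1. *(Soundness) it never outputs "refuted" when some $x$ satisfies more than a $1/2+\epsilon$ fraction of the equations;*
2. *(Completeness) it outputs "refuted" with probability at least $2/3$ when all $y_i$ and $b_i$ are uniform and independent.*

Write $\chi_S(y)=\prod_{i\in S}y_i$, and write $F^{>D}$ for the part of the Fourier expansion of $F$ above degree $D$. Expectations and $L^2$ norms refer to the uniform distribution unless a subscript says otherwise. For vector-valued $F$, $|F|$ is the pointwise Euclidean length. Logarithms are to base 2, and $0<\epsilon\le1/2$.

**Definition 2** *A distribution $\mu$ on $\{\pm1\}^n$ is* $(k,\gamma)$-biased *if $|\mathbb E_\mu\chi_S|\le\gamma$ whenever $0<|S|\le k$. It is* $k$-wise independent *if this holds with $\gamma=0$. It* $\epsilon$-fools *$f$ if $|\mathbb E_\mu f-\mathbb Ef|\le\epsilon$.*

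The following connection is standard.

**Proposition 3** *Suppose every $(k,\gamma)$-biased distribution $\epsilon$-fools $\mathcal P$, where $0<\gamma\le 1$. Then random $\mathcal P^*$ can be $(\epsilon+\gamma)$-refuted using $M=O(\gamma^{-2}k\log n)$ equations, in time $\mathrm{poly}(n^k,M)$.*

**Proof** Compute the empirical means of $\chi_S(y)$ for $0<|S|\le k$ and of $(-1)^b\chi_S(y)$ for $|S|\le k$. Output "refuted" if all have magnitude at most $\gamma/4$. Completeness follows from Hoeffding's inequality.

If the test passes, each value of $b$ has frequency $1/2\pm\gamma/8$, and the empirical distribution of $y$ given either value is $(k,\gamma)$-biased. Every $p_x$ then has both conditional means within $\epsilon$ of $\mathbb Ep_x$. So it satisfies at most a $1/2+\gamma/8+\epsilon$ fraction of the equations. ■

Let $\mathcal F_{d,s}$ be the class of unbounded fan-in AND/OR formulas over literals with depth at most $d$ and at most $s$ leaves, together with the constants. Gates and literals take values in $\{0,1\}$. The depth is fixed, and hidden constants may depend on it. We assume that $s\ge n$ and that $s$ is sufficiently large. A depth-$d$ circuit of size $s$ unfolds into a formula with $s^{O(d)}$ leaves, so our asymptotic bounds hold for circuits too.

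We identify a function with the operator of multiplication by it, and write $[C,\Pi]g=C\cdot\Pi g-\Pi(Cg)$.

**Lemma 4** *Let $\Pi$ be a linear map from functions to polynomials of degree at most $D$. Let $\mu$ and $\nu$ have the same marginals on every set of at most $2D+2$ coordinates. Then for every $C\in\mathcal F_{d,s}$ and every function $g$,*
$$\|[C,\Pi]g\|_\mu\le 2s\cdot\max_{G\in\mathcal F_{d,s}}\|Gg-\Pi(Gg)\|_\nu .$$

**Proof** For an AND gate, telescoping gives
$$\Big[\prod_iC_i,\Pi\Big]=\sum_i\Big(\prod_{j>i}C_j\Big)[C_i,\Pi]\Big(\prod_{j<i}C_j\Big).$$
For an OR gate, the same identity holds with $1-C_j$ in the two products on the right. Applying these identities down to the leaves yields
$$[C,\Pi]=\sum_{\text{leaves }v}H_v\,[A_v,\Pi]\,G_v .$$
Here $A_v$ is the literal at $v$, and $H_v$ is $\{0,1\}$-valued. The function $G_v$ is the AND of the left siblings along the path to $v$, some of them negated. These siblings are disjoint subformulas of depth at most $d-1$, so $G_v$ and $A_vG_v$ lie in $\mathcal F_{d,s}$.

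Thus $|[C,\Pi]g|\le\sum_v|r_v|$ at every point, where
$$r_v=A_v\,\Pi(G_vg)-\Pi(A_vG_vg).$$
Each $r_v$ has degree at most $D+1$. Hence
$$\|r_v\|_\mu=\|r_v\|_\nu\le\|G_vg-\Pi(G_vg)\|_\nu+\|A_vG_vg-\Pi(A_vG_vg)\|_\nu .$$
Summing over the leaves proves the lemma. ■

**Theorem 5** *Let $\nu$ be any distribution under which every member of $\mathcal F_{d,s}$ is within $L^2$ distance $\delta$ of a polynomial of degree $D$. Then every $C\in\mathcal F_{d,s}$ has a least-squares approximation $P$ of degree at most $D$ under $\nu$ such that, for every $\mu$ with the same $(2D+2)$-wise marginals as $\nu$,*
$$\|C-P\|_\mu\le2s\delta\qquad\text{and}\qquad|\mathbb E_\mu C-\mathbb E_\nu C|\le 2s\delta .$$

**Proof** Let $\Pi$ be a linear map sending each function to a least-squares approximation under $\nu$, chosen so that $\Pi1=1$. Take $P=\Pi C$ and apply Lemma 4 with $g=1$. The second bound follows because $\mathbb E_\mu P=\mathbb E_\nu P=\mathbb E_\nu C$. ■

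Some hypothesis on $\nu$ is necessary, since an OR gate can distinguish distributions with the same $\Omega(\sqrt n)$-wise marginals (Bogdanov, Ishai, Viola, and Williamson, 2016). Approximations of the required kind were recently found for many graphical models (Chandrasekaran, Gaitonde, Moitra, and Vasilyan, 2026; Feng, Yang, Yu, and Zhang, 2026).

From now on $\nu$ is uniform. A $p$-random restriction $\rho$ leaves each variable free with probability $p$ and fixes the others uniformly. For scalar- or vector-valued $F$, Parseval's identity gives
$$\mathbb E_\rho\|(F|_\rho)^{>u}\|^2=\sum_S|\hat F(S)|^2\Pr[\mathrm{Bin}(|S|,p)>u].\tag{1}$$
By a Chernoff bound, as in Linial, Mansour, and Nisan (1993), it follows that
$$\|F^{>D}\|^2\le2\,\mathbb E_\rho\|(F|_\rho)^{>pD/2}\|^2\qquad\text{when }pD\ge8.\tag{2}$$

A *decision list of width $w$* is an ordered list of terms with at most $w$ literals each, every term carrying an output vector of length at most 1. Its value is the output of the first satisfied term, or 0 if there is none. We use the following known results.

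**Lemma 6** *There are a constant $c$ and numbers $1\le\lambda_d=O((\log s)^{d-1})$ such that:*

1. *(Håstad, 2014; Rossman, 2017; Harsha, Molli, and Shankar, 2023) For $f\in\mathcal F_{d,s}$, the decision-tree depth of $f|_\rho$ is at least $u$ with probability at most $(p\lambda_d)^u$.*
2. *(Tal, 2017) For $f\in\mathcal F_{d,s}$, we have $\|f^{>D}\|^2\le2\cdot2^{-D/\lambda_d}$ and $\sum_{|S|=j}|\hat f(S)|\le2\lambda_d^j$.*
3. *(Håstad, 1986) A decision list $F$ of width $w$ has $\|F^{>D}\|^2\le2\cdot2^{-D/(cw)}$.*

Item 3 follows from (2) and the switching lemma for canonical decision trees (see Thapen, 2022). The canonical tree of a restricted width-$w$ DNF identifies the first satisfied term, and it has depth at least $u$ with probability $O(pw)^u$.

Item 2 and Theorem 5 with $\delta=\epsilon/2s$ give our first bound.

**Corollary 7** *For every $d\ge1$, the class $\mathcal F_{d,s}$ is $\epsilon$-fooled by $k$-wise independence with $k=O((\log s)^{d-1}\log(s/\epsilon))$.*

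## 3. Bounded-Width DNF

To replace $\log(s/\epsilon)$ by roughly $\log(1/\epsilon)$, we must stop paying separately for each input of the top gate. We will truncate the Fourier expansion smoothly, so that one error bound serves all inputs at once. The idea is easiest to see at depth two. Write $\Delta\phi(t)=\phi(t+1)-\phi(t)$.

**Lemma 8** *Let $w\ge1$ and $m\ge1600w(1+\ln w)^2$ be integers, and set $a=40\sqrt{wm}$. There is a function $\phi:\mathbb Z\to[0,1]$ that equals 1 for $t\le m$, equals 0 for $t\ge2m$, and satisfies*
$$|\Delta^h\phi|\le h!\,(2/a)^h\qquad\text{for }0\le h\le w.$$

**Proof** Let $U_1,\dots,U_w$ be independent, with $U_i$ uniform on $\{0,\dots,\lceil a/i\rceil-1\}$. Their sum is less than $a(1+\ln w)\le m$. Set $\phi(t)=\Pr[m+\sum_iU_i\ge t]$. This is a step function convolved with the $w$ mass functions. The difference of the $i$th mass function has $\ell_1$ norm at most $2i/a$. Placing one difference on each of the first $h$ factors gives the bound. ■

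For a set $K$ of coordinates, let $\mathcal L_K$ be the projection onto the characters $\chi_S$ with $S\supseteq K$. Equivalently, $\mathcal L_K=\prod_{i\in K}(I-\tau_i)/2$, where $\tau_i$ flips coordinate $i$. Let $N$ be the degree operator, $N\chi_S=|S|\chi_S$. Our smooth truncation is $\Lambda=\phi(N)$.

**Theorem 9** *DNF formulas of width $w\ge2$, of any size, are $\epsilon$-fooled by $k$-wise independence with $k=O(w\log(1/\epsilon)+w\log^2w)$.*

The earlier size-independent bound of Gopalan, Meka, and Reingold (2013) is $\tilde O(w^2+w\log(1/\epsilon))$.

**Proof** Let the terms be $C_i$, on variable sets $J_i$. Define
$$Z=\prod_i(1-C_i),\qquad M_i=C_i\prod_{j<i}(1-C_j),\tag{3}$$
so that $Z+\sum_iM_i=1$. Choose $m=O(w\log(1/\epsilon)+w\log^2w)$ so that Lemma 8 applies and every decision list $F$ of width $w$ has $\|F^{>m}\|\le\epsilon$. Let $P=\Lambda Z$.

Set $\psi_j(t)=(-1)^j\Delta^j\phi(t-j)$. For $1\le j\le w$, this vanishes unless $m<t\le3m$. The operator $Y_jF=(\psi_j(N)\mathcal L_KF)_{|K|=j}$ satisfies
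$$\|Y_jF\|^2=\sum_S\binom{|S|}j\psi_j(|S|)^2\hat F(S)^2 .$$
Therefore
$$\binom wj^{1/2}\|Y_j\|\le\frac{(3wm)^{j/2}}{j!}\cdot j!\,(2/a)^j\le4^{-j}.\tag{4}$$

Newton's formula $\phi(t-r)=\sum_j\binom rj\psi_j(t)$ shows that
$$\Lambda_J:=\Lambda+\sum_{\emptyset\ne K\subseteq J}\psi_{|K|}(N)\mathcal L_K$$
multiplies $\chi_S$ by $\phi(|S\setminus J|)$. So $\Lambda_{J_i}$ acts only on the coordinates outside $J_i$, and it commutes with multiplication by $C_i$. We now bound $P-Z$ at an arbitrary point $y$.

- Suppose $C_i(y)=1$ for some $i$. Since $C_iZ=0$, we have $\Lambda_{J_i}Z(y)=0$. By Cauchy–Schwarz, $|P(y)|\le\sum_{j=1}^w\binom wj^{1/2}|Y_jZ(y)|$. This bound does not depend on $i$.
- Suppose $Z(y)=1$. Since $M_i=C_iM_i$, we have $\Lambda_{J_i}M_i(y)=0$ for every $i$. Summing over $i$ gives $1-P(y)=-\sum_{j=1}^wY_j^*H_j(y)$, where $H_j$ has coordinates $\sum_{i:J_i\supseteq K}M_i$ for $|K|=j$.

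Thus, at every point,
$$|P-Z|\le\sum_{j=1}^w\Big(\binom wj^{1/2}|Y_jZ|+|Y_j^*H_j|\Big).$$
Both $Z$ and $\binom wj^{-1/2}H_j$ are decision lists of width $w$, and $Y_j$ and $Y_j^*$ annihilate degrees up to $m$. By (4), each of the two summands has norm at most $4^{-j}\epsilon$.

The square of each summand is a polynomial of degree at most $6m$, so its norm is the same under any $6m$-wise independent $\mu$. Hence $\|P-Z\|_\mu\le\epsilon$. Finally, $\mathbb E_\mu P=\mathbb EP=\mathbb EZ$. ■

## 4. Constant-Depth Circuits

**Theorem 10** *For every $d\ge2$, the class $\mathcal F_{d,s}$ is $\epsilon$-fooled by $k$-wise independence with*
$$k=O\big((\log s)^{d-1}\cdot\log\log s\cdot\log((\log s)/\epsilon)\big).$$

The plan is to work on small random cubes, where the inputs of the top gate become shallow decision trees. There we derive identities like those of Section 3, and Lemma 4 carries them over to $\mu$. For this, the coefficients in the identities must be linear in the trees. The next lemma supplies such identities.

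Fix $w,m,a,\phi$ as in Lemma 8, and work on a cube $\{\pm1\}^B$. Let $\sigma=I+\Delta$ be the shift on sequences. For $|K|=j$ and $l\ge0$, define
$$X_{K,l}=\sum_{|L|=l,\ L\cap K=\emptyset}\mathcal L_{K\cup L},\qquad Y_{K,l}=\psi_{j,l}(N-j)\,\mathcal L_K,\qquad\psi_{j,l}=(I-\sigma^2)^j\Delta^l\phi .$$
Let $X_{j,l}$ and $Y_{j,l}$ be the corresponding vector-valued operators, with coordinates indexed by the sets $K$ of size $j$. Set
$$\alpha_{j,l}=\frac{w^{j/2+l}}{\sqrt{j!}\;l!},$$
and note that $\alpha_{j,l}\ge1$ when $j+l\le w$.

**Lemma 11**

1. *If $T$ has degree at most $w$, then $\Lambda(TF)=\sum_{j+l\le w}(X_{j,l}T)\cdot(Y_{j,l}F)$ for every $F$. The term $j=l=0$ is $T\,\Lambda F$.*
2. *For $j+l\le w$, the operator $Y_{K,l}$ multiplies each character by a number of magnitude at most 1. It annihilates degrees above $3m$. Unless $j=l=0$, it also annihilates degrees up to $m/2$. For $h\le w$,*
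$$\sum_{j+l=h}\alpha_{j,l}\|Y_{j,l}\|\le4^{-h}.$$
3. *If $T$ is a $\{0,1\}$-valued decision tree of depth $u$, then $|X_{j,l}T|\le(u/w)^{j/2+l}\alpha_{j,l}$ at every point.*

**Proof**

1. For an indeterminate $\zeta$,
$$\zeta^N(TF)=\sum_K(1-\zeta^2)^{|K|}\,(\zeta^{N-|K|}\mathcal L_KT)\,(\zeta^{N-|K|}\mathcal L_KF).$$
Indeed, for $T=\chi_S$ and $F=\chi_{S'}$, summing over $K\subseteq S\cap S'$ gives the factor $\zeta^{|S|+|S'|-2|S\cap S'|}$. By the binomial theorem, $\zeta^{N-|K|}\mathcal L_KT=\sum_l(\zeta-1)^lX_{K,l}T$. Substitute this, and apply the linear map $\zeta^t\mapsto\phi(t)$. Terms with $j+l>w$ vanish because $T$ has degree at most $w$.

2. Let $h=j+l$. Since $I-\sigma^2=-(I+\sigma)\Delta$,
$$|\psi_{j,l}|\le2^jh!\,(2/a)^h\le(4w/a)^h\le1.$$
The value $\psi_{j,l}(t-j)$ depends only on $\phi$ in the interval $[t-j,t+h]$. For $h>0$, it vanishes if $\phi$ is constant there. This proves the claims about degrees. It follows that $\|Y_{j,l}\|\le\binom{3m}j^{1/2}2^jh!(2/a)^h$, and so
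$$\alpha_{j,l}\|Y_{j,l}\|\le\binom hj\Big(\frac{4\sqrt{3wm}}a\Big)^j\Big(\frac{2w}a\Big)^l\le\binom hj(0.18)^j(0.05)^l .$$
Summing over $j$ gives at most $4^{-h}$.

3. We first show that $\sum_{|K|=h}|\mathcal L_KT|\le\binom uh$ at every point, by induction on $u$. Suppose the root queries coordinate $i$, the point leads to subtree $T_0$, and the other subtree is $T_1$. At this point, $\mathcal L_KT=\mathcal L_KT_0$ if $i\notin K$, and $\mathcal L_KT=\frac12\mathcal L_{K\setminus i}(T_0-T_1)$ otherwise. So the sum is at most $\binom{u-1}h+\binom{u-1}{h-1}=\binom uh$.

   It follows that $\sum_{|K|=j}|X_{K,l}T|\le\binom{j+l}j\binom u{j+l}\le u^{j+l}/(j!\,l!)$. Also $|X_{K,l}T|\le\binom ul\le u^l/l!$ for each $K$, since $\mathcal L_KT$ is an average of signed translates of $T$. The product of these two bounds is an upper bound on $|X_{j,l}T|^2$. ■

**Proof of Theorem 10** By Corollary 7, we may assume $\epsilon\ge1/s$. It suffices to obtain error $O(\epsilon)$. After negating and merging gates, the formula is an OR of at most $s$ formulas $C_i\in\mathcal F_{d-1,s}$, each with an AND at the top. Define $Z$ and $M_i$ by (3). Set
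$$w=\lceil25\log s\rceil,\quad m=\lceil c'w\log w\log(w/\epsilon)\rceil,\quad B=60m,\quad p=\frac1{\lceil100\lambda_{d-1}\rceil},\quad D=\frac{24B}p,$$
where $c'$ is a large constant. Then $B\le w^3$ for large $s$, and $D$ has the order claimed for $k$. Let $\Pi$ be Fourier truncation to degree $D$ on $\{\pm1\}^n$. Let $\mu$ be $k$-wise independent, where $k$ is a large constant multiple of $D$.

The *mass* of a linear combination is the sum of the absolute values of its coefficients. A *translate* of a formula is obtained by negating some variables, which changes neither size nor depth.

**Step 1: Random orbits.** Independently for each coordinate, with probability $p$ place it in a uniformly random one of $B$ buckets, and otherwise leave it out. Flipping whole buckets defines an action of $\{\pm1\}^B$ on $\{\pm1\}^n$. On the orbit of any point, a function becomes a function of $B$ variables.

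From now on $\Lambda$, $X_{K,l}$ and $Y_{K,l}$ act on these $B$ variables, orbit by orbit. Each is a linear combination of translations. For $X_{K,l}$ the mass is at most $B^l$. For $Y_{K,l}$, including $\Lambda=Y_{\emptyset,0}$, it is at most $2^{B/2}$, by Parseval and Cauchy–Schwarz. Norms and probabilities include the average over the buckets unless we fix them.

Let $u_i$ be the decision-tree depth of $C_i$ on the orbit of a uniform point. It is at most the depth under a $p$-random restriction, so
$$\Pr[u_i\ge u]\le100^{-u}.\tag{5}$$
Call an orbit *good* if all $u_i\le w$. An orbit is bad with probability at most $s\,100^{-w}$.

Let $Q$ project onto degrees above $m/2$ on each orbit. By Lemma 6(3) and the choice of $c'$, every decision list $F$ of width $2w$ on an orbit satisfies
$$\|QF\|\le\theta:=\epsilon^{\log B}.\tag{6}$$

Our approximating polynomial is $P=\Pi\Lambda Z$. For every choice of buckets, $\mathbb E_\mu P=\mathbb EZ$ and $\|P\|_\mu\le1$. So it suffices to prove $\mathbb E_\mu|P-Z|=O(\epsilon)$.

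**Step 2: Moving an input of the top gate past $\Pi$.** Let $F$ be $Z$ or some $M_i$, and let $g=Y_{K,l}F$ with $|K|+l\le w$. Let $C'$ be a translate of some $C_i$, possibly depending on the buckets. We claim that
$$\|[C',\Pi]g\|_\mu\le4s\,(0.7)^{B/2}\le B^{-2w}s^{-3}.\tag{7}$$
The second inequality holds because $B\ge60c'w\log^2w$ and $\log B\le3\log w$.

For the first, we show that $g$ has almost no weight at high degrees. On an orbit, $\chi_S$ is, up to sign, the character of the set $\pi(S)$ of buckets that meet $S$ an odd number of times. Suppose $|S|>B/p$. By Fourier inversion, $\pi(S)$ takes any particular value with probability at most
$$2^{-B}\sum_j\binom Bj(1-2pj/B)^{|S|}\le\Big(\frac{1+e^{-2}}2\Big)^B\le(0.568)^B .$$
There are at most $(1.22)^B$ sets of size at most $3m=B/20$. Since $F$ does not depend on the buckets, Lemma 11(2) gives $\|g^{>B/p}\|^2\le(0.7)^B$.

Now fix the buckets, take any $G\in\mathcal F_{d-1,s}$, and draw a fresh $p$-random restriction $\rho$. Except with probability $100^{-6B}$, the function $G|_\rho$ has degree at most $6B$. In that case, since $|G|\le1$,
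$$\|((Gg)|_\rho)^{>12B}\|\le\|(g|_\rho)^{>6B}\|.$$
In every case $|Gg|\le2^{B/2}$. Using (2), (1), and $\Pr[\mathrm{Bin}(B/p,p)>6B]\le2^{-6B}$, we obtain
$$\|(Gg)^{>D}\|^2\le2\big(\|g^{>B/p}\|^2+2^{-6B}+2^B100^{-6B}\big).$$
The right side does not depend on $G$, and its average over the buckets is at most $4(0.7)^B$. Lemma 4, at depth $d-1$, now gives (7).

**Step 3: The coefficients stay bounded under $\mu$.** Let $\mathcal E$ be the event that $|X_{j,l}C_i|>\alpha_{j,l}$ for some $i$ and some $j,l$ with $1\le j+l\le w$. We claim that $\Pr_\mu[\mathcal E]\le s^{-2}$.

Fix $i,j,l$. Put $V=|X_{j,l}C_i|^2/\alpha_{j,l}^2$ and $q=\lceil w/(j+2l)\rceil$. The number $r=(j+2l)q$ lies between $w$ and $3w$. By (5), $u_i$ is stochastically dominated by an exponential variable of rate 4. So Lemma 11(3) gives
$$\mathbb EV^q\le\mathbb E(u_i/w)^r\le\frac{r!}{(4w)^r}\le(3/4)^w .$$

For fixed buckets, $V^q$ is a linear combination, of mass at most $B^{3w}$, of products of $2q$ translates of $C_i$. Since $C_i$ has an AND at the top, each product lies in $\mathcal F_{d-1,2ws}$. By Corollary 7, fooling it to error $B^{-3w}2^{-w}$ requires independence $O((\log s)^{d-2}w\log B)$, which is at most $k$.

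Hence $\Pr_\mu[V>1]\le\mathbb E_\mu V^q\le2(3/4)^w\le2s^{-10}$. A union bound proves the claim.

**Step 4: Points where $Z=0$.** Define
$$R_i=\sum_{j+l\le w}(X_{j,l}C_i)\cdot(Y_{j,l}Z),\qquad R_i'=\sum_{j+l\le w}(X_{j,l}C_i)\cdot(\Pi Y_{j,l}Z).$$
On an orbit with $u_i\le w$, Lemma 11(1) gives $R_i=\Lambda(C_iZ)=0$. On an orbit with $u_i=u>w$, items 2 and 3 of that lemma bound the norm of $R_i$ by $2(u/w)^w\le2e^u$. By (5),
$$\|\Pi R_i\|_\mu^2\le\|R_i\|^2\le\sum_{u>w}4e^{2u}100^{-u}\le10^{-w}.$$
The difference $R_i'-\Pi R_i$ is a linear combination, of mass at most $B^{2w}$, of the commutators in (7). Thus $\|R_i'\|_\mu\le2s^{-3}$.

The term $j=l=0$ of $R_i'$ is $C_iP$. So, outside $\mathcal E$, every point with $Z=0$ satisfies
$$|P|\le\Gamma+\sum_i|R_i'|,\qquad\text{where }\ \Gamma=\sum_{1\le j+l\le w}\alpha_{j,l}\,|\Pi Y_{j,l}Z|.\tag{8}$$
Each $|\Pi Y_{j,l}Z|^2$ has degree at most $2D$, so Lemma 11(2) gives $\|\Gamma\|_\mu\le\sum_{h\ge1}4^{-h}\|QZ\|$. On a good orbit, $Z$ is a decision list of width $w$. Therefore $\|QZ\|^2\le\theta^2+s\,100^{-w}$, and the right side of (8) has $\mu$-norm $O(\epsilon)$.

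**Step 5: Points where $Z=1$.** Let $W=\sum_i(1-C_i)\Lambda M_i$. Since $\sum_iM_i=1-Z$,
$$1-P=\Pi W+\sum_i\Pi(C_i\Lambda M_i).$$
At a point with $Z=1$, every $C_i$ vanishes, and hence
$$|1-P|\le|\Pi W|+\sum_i\big|[C_i,\Pi]\Lambda M_i\big|.\tag{9}$$
The sum has $\mu$-norm at most $s^{-2}$ by (7). Also $\|\Pi W\|_\mu\le\|W\|$, so it remains to bound $W$ under the uniform distribution.

Fix a good orbit, and set $H_{j,l}=\sum_iM_i\,X_{j,l}C_i$. For any function $F$ on the orbit, Lemma 11(1) and $M_i=C_iM_i$ give
$$\langle W,F\rangle=\sum_i\langle M_i,\ C_i\Lambda F-\Lambda(C_iF)\rangle=-\sum_{1\le j+l\le w}\langle H_{j,l},Y_{j,l}F\rangle .$$
Since $Y_{j,l}=QY_{j,l}$ in this sum, $\|W\|\le\sum_{1\le j+l\le w}\|QH_{j,l}\|\,\|Y_{j,l}\|$.

We have two bounds on $\|QH_{j,l}\|$.

- The $M_i$ have disjoint supports, so $|H_{j,l}|\le\alpha_{j,l}$ by Lemma 11(3).
- Each of the at most $B^j$ coordinates of $H_{j,l}$ is a combination, of mass at most $B^l$, of functions $\sum_iM_i\cdot\tau C_i$ with $\tau$ a translation. Such a function is a decision list of width $2w$: for each $i$ in order, list all pairs of an accepting leaf of $C_i$ and a leaf of $\tau C_i$, and output the value of the latter. By (6), $\|QH_{j,l}\|\le B^{j+l}\theta\le\alpha_{j,l}B^{j+l}\theta$.

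On a good orbit we therefore have
$$\|W\|\le\sum_{h\ge1}4^{-h}\min\{1,B^h\theta\}\le\sum_{h\ge1}4^{-h}(B^h\theta)^{1/\log B}=\epsilon .$$
On a bad orbit the norm of $W$ is at most $s$. Altogether $\|W\|^2\le\epsilon^2+s^3100^{-w}$, so the right side of (9) has $\mu$-norm $O(\epsilon)$.

Outside $\mathcal E$, one of (8) and (9) bounds $|P-Z|$. By Cauchy–Schwarz, $\mathcal E$ contributes at most $\Pr_\mu[\mathcal E]^{1/2}\|P-Z\|_\mu\le2/s$ to the expectation. Thus $\mathbb E_\mu|P-Z|=O(\epsilon)$. ■

## 5. Relation to Pseudorandom Generators

Both refuters and generators need a version of these results that tolerates bias.

**Theorem 12** *Let $k$ be as in Corollary 7 or Theorem 10. There is $\gamma=(\log s)^{-O(k)}$ such that every $(k,\gamma)$-biased distribution $2\epsilon$-fools $\mathcal F_{d,s}$.*

**Proof** Let $\mu$ be $(k,\gamma)$-biased. If $R$ has degree at most $k/2$ and Fourier mass $A$, then
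$$|\mathbb E_\mu R-\mathbb ER|\le\gamma A\qquad\text{and}\qquad\|R\|_\mu\le\|R\|+\sqrt\gamma A.$$
By Lemma 6(2), $\Pi F$ has Fourier mass $(\log s)^{O(k)}$ for every $F\in\mathcal F_{d,2s}$. Multiplying by a literal does not increase this mass.

Corollary 7 uses independence only for the mean of $\Pi C$ and the norms of the at most $s$ polynomials $r_v$. So it holds with additional error $\sqrt\gamma(\log s)^{O(k)}$. This also covers Step 3 of Theorem 10.

The other steps use independence only for the mean of $P$ and the norms of $\Pi Y_{K,l}Z$ (including $P$), $\Pi R_i$, $\Pi W$, and the polynomials $r_v$ in Step 2. Expand $X_{K,l}$ and $Y_{K,l}$ into translations. Each of these polynomials becomes a combination, of mass $2^{O(B)}$, of terms $\Pi F$ with $F\in\mathcal F_{d,2s}$, possibly multiplied by a literal. Their norms enter the final bound with total weight $2^{O(B)}$.

Since $B\le k$, the additional error is again $\sqrt\gamma(\log s)^{O(k)}$. As $\epsilon\ge2^{-k}$, a suitable $\gamma$ makes it at most $\epsilon$. ■

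A $(k,\gamma)$-biased distribution can be sampled efficiently from $O(\log(k/\gamma)+\log\log n)$ random bits (Naor and Naor, 1993). Combining this fact and Proposition 3 with Theorem 12 gives the following.

**Corollary 13** *Fix $d\ge2$, and let*
$$k=(\log s)^{d-1}\cdot\min\big\{\log(s/\epsilon),\ \log\log s\cdot\log((\log s)/\epsilon)\big\}.$$

1. *If every predicate in $\mathcal P$ has a circuit of depth $d$ and size $s$, then random $\mathcal P^*$ can be $\epsilon$-refuted using $(\log s)^{O(k)}$ equations, in time $(n\log s)^{O(k)}$.*
2. *There is an explicit generator with seed length $O(k\log\log s)$ that $\epsilon$-fools all circuits of depth $d$ and size $s$.*

An example due to Mansour (see Luby and Veličković, 1996) shows that the independence cannot be much smaller. Parity on $r=\Omega((\log s)^{d-1})$ bits lies in $\mathcal F_{d,\sqrt s}$, with an AND at the top. Let $t=\lceil\log(1/\epsilon)\rceil-1$, and suppose $1\le t\le\sqrt s$ and $rt\le n$. The AND of $t$ disjoint such parities lies in $\mathcal F_{d,s}$ and accepts with probability $2^{-t}>\epsilon$. Conditioning on the wrong total parity gives an $(rt-1)$-wise independent distribution under which it never accepts. So $\Omega((\log s)^{d-1}\log(1/\epsilon))$-wise independence is necessary.

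The table compares the bounds, writing $L=\log s$ and omitting constant factors.

| | previous | this paper | lower bound |
|---|---|---|---|
| Independence, DNF, constant $\epsilon$ | $L^2$ | $L\log^2L$ | $L$ |
| Independence, depth $d\ge3$, constant $\epsilon$ | $L^{3d+O(1)}$ | $L^{d-1}\log^2L$ | $L^{d-1}$ |
| Independence, depth $d\ge3$, $\epsilon=1/s$ | $L^{3d+O(1)}$ | $L^d$ | $L^d$ |
| Seed length, DNF, constant $\epsilon$ | $L^2\log L$ | $L\log^3L$ | $L$ |
| Seed length, depth $d$, constant $\epsilon$ | $L^d\log L$ | $L^{d-1}\log^3L$ | $L$ |

At constant error, the factor $\log^2L$ in the independence comes from the harmonic sum in Lemma 8. We do not know whether it is necessary, even for DNF formulas.
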